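\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Real}{\operatorname{Re}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\hl}{\hat\lambda}
\newcommand{\hg}{\hat\gamma}
\newcommand{\tb}{\tilde b}
\newcommand{\tc}{\tilde c}

\begin{document}

\title{Queueing networks with a single shared server:\\ How much do light and heavy traffic determine?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a network with Poisson arrivals and Markovian routing in which one server visits the queues cyclically and gives gated service. Service and switch-over times have finite second moments and may be zero, but the total mean switch-over time is positive. We ask how accurately the mean delay at every load can be recovered from $k$ light-traffic and $m$ heavy-traffic coefficients. Suppose that, from any queue, a customer makes at most $K$ visits on average and needs on average at most $K$ times the mean service time at that queue. Let $\tau=\sqrt{km/K}$, with $k\ge2$, $m$ even and $1/K\le k/m\le K$. An explicit rational interpolation then gives the mean sojourn time with relative error $O(K^{10}e^{-\tau/40})$, uniformly in the load, the number of queues and all other parameters. For $K\ge8$, every rule based on the same coefficients has worst-case relative error $\Omega(e^{-33\tau})$. For systems without routing we write each mean waiting time as one explicit integral. Its ratio to the linear interpolation of Boon, Van der Mei and Winands always lies between $1/2$ and $6\sqrt3-8$, and both constants are best possible.
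\end{abstract}

\section{Introduction}

This paper concerns a network of queues that share one cyclically moving server. Service is gated, external arrivals are Poisson, and a served customer may be routed to another queue. Sidi, Levy and Fuhrmann \cite{sidi} computed the mean delays at any given load from a system of linear equations. To obtain a transparent formula, Boon, Van der Mei and Winands \cite{source} determined the limits $w_i^{LT}$ and $w_i^{HT}$ of the scaled mean waiting time $(1-\rho)\E[W_i]$ in light traffic (LT, $\rho\downarrow0$) and in heavy traffic (HT, $\rho\uparrow1$), and proposed
\begin{equation}\label{linear}
W_i^{approx}=\frac{(1-\rho)w_i^{LT}+\rho\,w_i^{HT}}{1-\rho}.
\end{equation}
This is the simplest case of the interpolation method of Reiman and Simon \cite{reiman}. The method is used widely \cite{fleming,simon,whitt}, in particular for polling models \cite{roving,closedform}. Related work uses conformal maps of the LT series \cite{blanc} and multipoint Pad\'e approximants \cite{girish}. The accuracy of these formulas is judged from numerical experiments and exactly solvable cases. We know of no earlier error bound that holds for all loads and all network sizes. Nor do we know of a result that says how much information the two asymptotic regimes carry about the loads in between.

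We make three contributions for the gated model with Poisson arrivals. The first two involve a single parameter, the \emph{depth} $K$. It bounds the mean number of remaining visits of a customer, and also the ratio of his mean remaining work to his mean current service time. Let $\tau=\sqrt{km/K}$, where $k\ge2$, $m$ is even and $1/K\le k/m\le K$.

Firstly, we construct a rational interpolation from $k$ LT and $m$ HT coefficients. Its relative error in the mean sojourn time is $O(K^{10}e^{-\tau/40})$ at all loads, whatever the number of queues (Theorem~\ref{upper}). The main step is to continue the scaled mean delay analytically to a disc of radius of order $1/K$ around $\rho=1$, with bounds that do not depend on the size of the network (Theorem~\ref{analytic}).

Secondly, for $K\ge8$ no rule that uses the same coefficients, linear or not, has worst-case error below a constant times $e^{-33\tau}$ (Theorem~\ref{lower}). The networks that show this contain queues with zero service times. Accuracy is thus governed by the \emph{product} $km$. With the HT limit alone, even $K$ LT coefficients leave an error bounded away from zero, while $O(\sqrt K\log(K/\varepsilon))$ coefficients from each end give error $\varepsilon$. The constants in these theorems are not optimized, and the upper bound is informative only at high orders.

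Thirdly, for systems without routing we obtain sharp constants at the lowest order. Each mean waiting time is a single explicit integral (Theorem~\ref{integral}), and $\E[W_i]/W_i^{approx}$ always lies in $[1/2,\,6\sqrt3-8]$ (Theorem~\ref{sharp}). With routing, \eqref{linear} can be wrong by a factor of order $K$.

Several ingredients are classical: the branching structure \cite{resing,sidi}, Doeblin's condition, and Hermite's error formula for interpolation with prescribed poles \cite{walsh}. The square root in $\tau$ is akin to the one found in \cite{bek} for polynomials with bounded coefficients and a multiple zero at $1$. Theorem~\ref{integral} solves in closed form a recursion of the kind used in the station-time \cite{ferguson}, descendant-set \cite{konheim} and individual-station \cite{srinivasan} methods.

Section~\ref{model} fixes the notation. Section~\ref{analysis} proves the analytic continuation, and Section~\ref{approx} turns it into an approximation. Section~\ref{lowersection} contains the lower bound, and Section~\ref{polling} treats systems without routing.

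\section{Model description}\label{model}

There are $N$ queues $Q_1,\dots,Q_N$, with indices taken modulo $N$. External customers join $Q_i$ in a Poisson stream of rate $\lambda_i$. A service at $Q_i$ has finite first two moments $b_i\ge0$ and $b_i^{(2)}$. After it, the customer moves at once to $Q_j$ with probability $p_{i,j}$, and otherwise leaves. The matrix $P=(p_{i,j})$ has spectral radius below one. In a visit to $Q_i$ the server serves, in order of arrival, the customers that it found there. It then spends a switch-over time $R_i$, with finite moments $r_i$ and $r_i^{(2)}$, and visits $Q_{i+1}$. The sum of the $R_i$ has moments $r>0$ and $r^{(2)}$. Arrival streams, service times, routing decisions and switch-over times are independent.

Rates and queue lengths are row vectors, and work and costs are column vectors. Inequalities and absolute values of vectors are componentwise, and $e_j$ is the $j$th unit column. The total arrival rates are $\gamma=\lambda(I-P)^{-1}$, assumed positive, and the load is $\rho=\gamma b=\sum_i\rho_i$ with $\rho_i=\gamma_ib_i$. As in \cite{source}, we vary $\rho\in(0,1)$ by putting $\lambda=\rho\hl$ and $\gamma=\rho\hg$, where $\hg b=1$. The system is in steady state and the mean cycle time is $\E[C]=r/(1-\rho)$ \cite{sidi}. We write $W_i$ for the waiting time of an arbitrary customer at $Q_i$.

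Fix a vector $c\ge0$, $c\ne0$, of holding cost rates and put
\[
J(\rho)=\sum_i\hg_ic_i\E[W_i],\qquad T(\rho)=\sum_i\hg_ic_i(\E[W_i]+b_i).
\]
By Little's law $\rho T$ is the mean holding cost per time unit. If $c=\one$, then $T/\sum_i\hl_i$ is the mean sojourn time in the network. The \emph{LT and HT coefficients} of a performance measure $X(\rho)$ are the Taylor coefficients of $(1-\rho)X(\rho)$ at $0$ and at $1$, starting with the constant terms. Their existence is part of Theorem~\ref{analytic}.

Let $\tb=(I-P)^{-1}b$ and $\tc=(I-P)^{-1}c$. We say that the network, with its costs, has \emph{depth at most $K$} if
\begin{equation}\label{depth}
\tb\le Kb\qquad\text{and}\qquad\tc\le Kc .
\end{equation}
Here $\tb_i$ is the mean remaining work of a customer in $Q_i$. For $c=\one$, $\tc_i$ is his mean number of remaining visits, the present one included. Without routing, $K=1$ for every $c$. If every customer is fed back to his own queue with probability $p$, then $K=1/(1-p)$. Finally, let
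\[
\sigma=\sum_i\hg_ib_i^{(2)}+\frac{r^{(2)}}r,\qquad \beta=\sum_i\hg_ib_i(Pc)_i,\qquad S=\sigma\,\hl c+\beta .
\]
Since $Pc\le\tc\le Kc$, we have $J+\beta\le KT$. We write $X\lesssim Y$ if $X$ is at most an absolute constant times $Y$.

\section{Light- and heavy-traffic analysis}\label{analysis}

In this section the load becomes a complex variable $z$. Let
\[
\Omega_1=\{|z-1|<1/(1000K)\},\qquad\Omega=\{|z|<1\}\cup\Omega_1 .
\]
Put $\omega(z)=1$ on $\Omega_1$ and $\omega(z)=1/(1-|z|)$ on the rest of $\Omega$.

\begin{theorem}\label{analytic}
Suppose that the depth is at most $K$, and let $c'$ be a real vector with $|c'|\le c$. Then $f(\rho)=(1-\rho)\sum_i\hg_ic_i'\E[W_i]$ extends analytically to $\Omega$, and
\[
|f(z)|\lesssim K^4S\,\omega(z)\qquad(z\in\Omega).
\]
\end{theorem}

The proof needs three lemmas. The first expresses $J$ through mean offspring matrices. Let $D_j$ be the identity matrix with its $j$th row replaced by that of $P$, and let
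\[
A_j=D_j+\rho\,b_je_j\hl,\qquad A_{n,l}=A_{n+1}\cdots A_{l-1}\quad(l>n),
\]
where an empty product is $I$. Define a row vector $\mu_j$ by
\[
(\mu_j)_i=\sum_{l=i}^{j}\hg_l(p_{l,i}+\rho\hl_ib_l)+(1-\rho)\hl_i\sum_{l=i}^{j-1}\frac{r_l}r\qquad(j-N<i\le j).
\]
Counting the arrivals at $Q_i$ since its last gating instant shows that $\rho\E[C]\mu_j$ is the mean queue-length vector at the end of a visit to $Q_j$. Put
\[
v_j=\rho\hg_jb_j^{(2)}+(1-\rho)\frac{r_j^{(2)}}r,\qquad y_j=\hg_jb_j\,e_j^\top P+r_j\mu_j,
\]
and, for row vectors $x$ and $y$,
\[
\Phi_n(x,y)=\sum_{l>n}b_l\,(xA_{n,l}e_l)\;yA_{n,l}\frac{c+A_lc}2 .
\]

\begin{lemma}\label{representation}
For $0<\rho<1$ and every real cost vector $c$,
\begin{equation}\label{Jformula}
J=\sum_{n=1}^N\Big\{\tfrac12v_n\hl c+r_n\mu_nc+\rho\big[v_n\Phi_n(\hl,\hl)+\Phi_n(\hl,y_n)+\Phi_n(y_n,\hl)\big]\Big\}.
\end{equation}
If $c\ge0$, then $J+\beta\ge\rho(1-\rho)S/2$.
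\end{lemma}

\begin{proof}
Let $Z_n$ be the queue-length vector at the start of visit $n$, which is a visit to $Q_n$. This is a multi-type branching process with immigration \cite{resing,sidi}, with mean offspring matrix $A_n$ at step $n$. For small $\epsilon>0$ the positive vector $g=\tb+\epsilon(I-P)^{-1}\one$ satisfies $(A_jg)_j<g_j$ for all $j$. Hence $A_1\cdots A_Ng<g$. The process is therefore subcritical, its stationary second moments are finite, and the series $\Phi_n$ converge.

Let $G_n(g,h)=\E[(Z_ng)(Z_nh)-\sum_iZ_{n,i}g_ih_i]$. This is the mean of a sum over ordered pairs of distinct customers. Given $Z_n=x$, the mean cost rate of the customers waiting at the start of the $t$th service of the visit is $xc-tc_n+(t-1)(A_nc)_n$. Multiply by $b_n$ and sum over $t\le x_n$. Then add the cost of the arrivals during each service, and the cost incurred during the switch-over. The mean waiting cost of step $n$ is found to be
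\begin{equation}\label{stepcost}
b_nG_n\Big(e_n,\frac{c+A_nc}2\Big)+\rho\E[C]\Big(\tfrac12v_n\hl c+r_n\mu_nc\Big).
\end{equation}

Two distinct customers in $Z_{n+1}$ stem from different members of $Z_n$, or stem from the same service, or include an arrival during the switch-over. As a visit contains $\gamma_n\E[C]$ services on average, these cases give
\begin{align*}
G_{n+1}(g,h)={}&G_n(A_ng,A_nh)\\
&+\gamma_n\E[C]\big\{b_n^{(2)}(\lambda g)(\lambda h)+b_n(\lambda g)(Ph)_n+b_n(\lambda h)(Pg)_n\big\}\\
&+r_n^{(2)}(\lambda g)(\lambda h)+r_n\rho\E[C]\big\{(\lambda g)(\mu_nh)+(\lambda h)(\mu_ng)\big\}\\
={}&G_n(A_ng,A_nh)+\rho^2\E[C]\big\{v_n(\hl g)(\hl h)+(\hl g)(y_nh)+(y_ng)(\hl h)\big\}.
\end{align*}
Iterate this into the past, substitute in \eqref{stepcost} and sum over one cycle. The sum equals $\rho\E[C]J$ by Little's law, and periodicity gives \eqref{Jformula}.

For $c\ge0$ all terms in \eqref{Jformula} are nonnegative. Keep only $v_n\hl c/2$ and the switch-over part of $r_n\mu_nc$. Since $r^{(2)}=\sum_nr_n^{(2)}+2\sum_{l<n}r_lr_n$, we get
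\[
J\ge\tfrac12\hl c\Big(\rho\sum_i\hg_ib_i^{(2)}+(1-\rho)\frac{r^{(2)}}r\Big),
\]
which implies the last claim.
\end{proof}

From now on we replace $\rho$ by $z$ in $A_j,\mu_j,v_j,y_j$. To remove the dependence on $N$, we measure a vector by the work it represents. Let $\mathcal I=\{i:\tb_i>0\}$ and
\[
x^\circ=(x_i\tb_i)_{i\in\mathcal I},\qquad\|x\|=|x|\,\tb,\qquad\pi_i=\hl_i\tb_i .
\]
Then $\pi$ is a probability vector, because $\hl\tb=\hg b=1$. If $i\notin\mathcal I$, then $b_i=0$ and $p_{i,j}=0$ for all $j\in\mathcal I$. Hence $(xA_j)^\circ$ depends on $x$ only through $x^\circ$.

The action on $x^\circ$ is described by a \emph{token} on $\mathcal I$, which moves only when its queue is visited. At a visit to its queue $Q_j$ it moves to $Q_l$ with probability $p_{j,l}\tb_l/\tb_j$. With the remaining probability $b_j/\tb_j\ge1/K$ it \emph{restarts}, that is, it jumps to a queue drawn independently from $\pi$. Let $Y$ be the number of restarts during visits $1,\dots,N$. Each restart carries a factor $z$, so
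\[
(xA_1\cdots A_N)^\circ=x^\circ M(z),\qquad M(z)_{i,j}=\E_i\big[z^Y;\text{ the token ends in }Q_j\big],
\]
where $i$ is the initial position. The norm of a matrix is its largest absolute row sum.

\begin{lemma}\label{token}
For all $i\in\mathcal I$ and $n\ge0$,
\[
\PP_i(Y\ge1)\ge1/K,\qquad\PP_i(Y>n)\le\PP_i(Y\ge1)/n!\,.
\]
Moreover, $M(1)$ has a stationary distribution $\varphi$ with $\|M(1)^t-\one\varphi\|\le2(1-\frac1{2K})^{\lfloor t/2\rfloor}$ for all $t\ge0$.
\end{lemma}

\begin{proof}
The token is visited at least once in any $N$ consecutive visits, which gives the first bound. The successive restart destinations are i.i.d.\ and independent of the event $\{Y\ge1\}$. If $Y>n$, the first $n$ of them are strictly increasing. This has probability at most $1/n!$.

Next consider visits $1,\dots,2N$. Let $E_j$ be the event that the last move of the token before visit $N+j$ is a restart with destination $Q_j$. The token is visited during $j,\dots,N+j-1$. At the first such visit it restarts to $Q_j$ with probability at least $\pi_j/K$, and it then stays there until visit $N+j$. So $\PP_i(E_j)\ge\pi_j/K$.

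Let $E_j'$ be the event that no $E_l$ with $j<l\le N$ occurs. Given $E_j$, the joint law of the indicator of $E_j'$ and the final position does not depend on $i$. Also $\PP(E_j'\mid E_j)\ge\pi_1+\dots+\pi_j$, since $E_j'$ holds whenever the next restart destination is at most $j$. The events $E_j\cap E_j'$ are disjoint. Hence all rows of $M(1)^2$ dominate one measure, of mass at least
\[
\frac1K\sum_j\pi_j(\pi_1+\dots+\pi_j)\ge\frac1{2K}.
\]
This is Doeblin's condition, and the last claim follows.
\end{proof}

For $z\in\Omega$, Lemma~\ref{token} gives $\E_i\sum_{n<Y}|z|^n\le e^{|z|}\PP_i(Y\ge1)\le3\PP_i(Y\ge1)$. Consequently
\begin{equation}\label{perturb}
\sum_j|M(z)_{i,j}-M(1)_{i,j}|\le3|z-1|\,\PP_i(Y\ge1).
\end{equation}
Put $u_l(x)=b_l\,xA_{0,l}e_l$. This equals $\sum_ix_i^\circ\,\E_i[z^{Y_l};\text{ restart at visit }l]$, where $Y_l$ counts the restarts before visit $l$. The same estimate therefore gives
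\begin{equation}\label{work}
\sum_{l=tN+1}^{(t+1)N}|u_l(x)|\le3\|M(z)\|^t\|x\|\qquad(t\ge0).
\end{equation}
Pairs of customers evolve according to $M_2(z)=M(z)\otimes M(z)$.

\begin{lemma}\label{resolvent}
The matrix $(1-z)(I-M_2(z))^{-1}$ is analytic on $\Omega$, with norm at most $2K\omega(z)$.
\end{lemma}

\begin{proof}
For $|z|<1$ we have $\|M(z)\|\le\max_i\E_i|z|^Y\le1-(1-|z|)/K$. The Neumann series gives the bound $2K/(1-|z|)$.

Now let $0<\epsilon=|z-1|<1/(1000K)$. Put $\psi=\varphi\otimes\varphi$, $\Delta=M_2(z)-M_2(1)$ and $p_*=\PP_\varphi(Y\ge1)\ge1/K$. By \eqref{perturb},
\[
\|\Delta\|\le7\epsilon,\qquad\|\psi\Delta\|_1\le7\epsilon p_* .
\]
By Lemma~\ref{token}, $\|M_2(1)^t-\one\psi\|\le4(1-\frac1{2K})^{\lfloor t/2\rfloor}$. Hence
\[
(I-M_2(1)+\one\psi)^{-1}=\one\psi+\sum_{t\ge0}(M_2(1)^t-\one\psi)
\]
has norm at most $17K$. It follows that $\Lambda=(I-M_2(z)+\one\psi)^{-1}$ exists and $\|\Lambda\|\le20K$. The identities $\psi\Lambda=\psi+\psi\Delta\Lambda$ and $\Lambda\one=\one+\Lambda\Delta\one$ show that $\|\psi\Lambda\|_1$ and $\|\Lambda\one\|_\infty$ are at most $1.14$, and that
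\[
\psi\Lambda\one-1=\psi\Delta\one+\psi\Delta\Lambda\Delta\one .
\]
The last term has modulus at most $7\epsilon p_*\cdot20K\cdot7\epsilon\le0.98\,\epsilon p_*$. The other term is $g^2-1$, where $g=\E_\varphi z^Y$. By Lemma~\ref{token}, $(g-1)/(z-1)=\sum_nz^n\PP_\varphi(Y>n)$ is within $3\epsilon p_*$ of $\E_\varphi Y\ge p_*$. Also $|g+1|\ge2-3\epsilon$. So $|g^2-1|\ge1.99\,\epsilon p_*$, and $|\psi\Lambda\one-1|\ge\epsilon p_*\ge\epsilon/K$.

The rank-one inversion formula
\[
(I-M_2(z))^{-1}=\Lambda+\frac{\Lambda\one\,\psi\Lambda}{1-\psi\Lambda\one}
\]
now gives $\epsilon\|(I-M_2(z))^{-1}\|\le0.02+1.3K\le2K$. In particular the singularity at $z=1$ is removable.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{analytic}]
We use \eqref{Jformula} with $c'$ in place of $c$. We first bound $\Phi_n$, and by relabeling the queues we may take $n=0$. Expanding the definition of $A_j$ gives
\[
yA_1\cdots A_l=yD_1\cdots D_l+z\sum_{s=1}^lu_s(y)\,\hl D_{s+1}\cdots D_l .
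\]
Let $d_{s,l}=D_{s+1}\cdots D_{l-1}(c'+D_lc')/2$ for $l>s$, and $d_{l,l}=c'/2$. Then, for $0<z<1$,
\begin{equation}\label{split}
\Phi_0(x,y)=\sum_{l\ge1}u_l(x)\,yd_{0,l}+z\sum_{1\le s\le l}u_l(x)u_s(y)\,\hl d_{s,l}.
\end{equation}

Put $\theta=1-1/K$. By \eqref{depth}, $P\tc=\tc-c\le\theta\tc$. So $D_j\tc\le\tc$, and a product of $N$ consecutive $D_j$ maps $\tc$ to at most $\theta\tc$. Therefore $|d_{s,l}|\le\tc$ always, and $|d_{s,l}|\le\theta^t\tc$ if $l-s-1\ge tN$. On $\Omega$ we have $\|M(z)\|\le1+0.003/K$, and so $\theta\|M(z)\|\le1-1/(2K)$.

By \eqref{work}, the first sum in \eqref{split} converges uniformly on $\Omega$ and is at most $6K\|x\|\,|y|\tc$ in modulus. In the second sum, the terms with $1\le s\le N$ define a bilinear form $(x^\circ\otimes y^\circ)h(z)$. Again by \eqref{work}, the vector $h$ is analytic on $\Omega$, and
\[
\|h(z)\|_\infty\le9\,\hl\tc\sum_{t\ge0}\|M(z)\|^t\theta^{\max(t-1,0)}\lesssim K\hl\tc .
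\]
By periodicity the terms with $tN<s\le(t+1)N$ add up to $(x^\circ\otimes y^\circ)M_2^th$. The second sum thus equals $(x^\circ\otimes y^\circ)(I-M_2)^{-1}h$. By Lemma~\ref{resolvent}, $(1-z)\Phi_n$ extends analytically to $\Omega$, with
\begin{equation}\label{Phibound}
|(1-z)\Phi_n(x,y)|\lesssim\omega(z)\,\|x\|\,\big(K|y|\tc+K^2\|y\|\,\hl\tc\big).
\end{equation}

It remains to sum over $n$. The vector $\mu_n$ is affine in $z$ and lies between $0$ and $\hg$ at $z=0$ and at $z=1$. Hence $|\mu_n|\le5\hg$ on $\Omega$. Moreover $\|\hl\|=1$, $r\le\sigma$, $\hg\tb\le K$ and $\hg c=\hl\tc\le K\hl c$. With \eqref{depth} this gives
\[
\sum_n|v_n|\lesssim\sigma,\quad\sum_nr_n|\mu_n|c\lesssim K\sigma\hl c,\quad\sum_n\|y_n\|\lesssim K\sigma,\quad\sum_n|y_n|\tc\lesssim K\beta+K^2\sigma\hl c .
\]
Substituting these bounds and \eqref{Phibound} in \eqref{Jformula} proves the theorem.
\end{proof}

\section{Approximation}\label{approx}

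Polynomial interpolation at both ends can diverge (Remark~\ref{examples}), so we introduce a denominator. It depends on the network only through $K$:
\[
q(\rho)=(1-\rho)^2+\eta(1-\rho^2)+\eta^2(1+\rho)^2,\qquad\eta=\frac1{3000K}.
\]
Let $k\ge2$, let $m\ge2$ be even, and suppose $c_i>0$. Let $U_i$ be the polynomial of degree below $k+m$ that matches the first $k$ Taylor coefficients at $0$, and the first $m$ at $1$, of $q(\rho)^{m/2}(1-\rho)\E[W_i]$. Define
\begin{equation}\label{rational}
W_i^{k,m}=\frac{U_i(\rho)}{(1-\rho)\,q(\rho)^{m/2}} .
\end{equation}
This is a linear function of the first $k$ LT and the first $m$ HT coefficients of $\E[W_i]$. Since $k\ge2$, the rule reproduces constants. Applied to $T$ it therefore gives $T^{k,m}=\sum_i\hg_ic_i(W_i^{k,m}+b_i)$.

\begin{theorem}\label{upper}
There is an absolute constant $\kappa_1$ with the following property. Suppose that the depth is at most $K$, that $k\ge2$, that $m$ is even and that $1/K\le k/m\le K$. Put $\tau=\sqrt{km/K}$. Then for all $\rho\in(0,1)$,
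\[
\sum_i\hg_ic_i\big|\E[W_i]-W_i^{k,m}\big|\le\kappa_1K^9e^{-\tau/40}\,(J(\rho)+\beta).
\]
In particular $|T^{k,m}/T-1|\le\kappa_1K^{10}e^{-\tau/40}$. Without routing, taking $K=1$ gives $|W_i^{m,m}/\E[W_i]-1|\le\kappa_1e^{-m/40}$ for each $i$.
\end{theorem}

\begin{proof}
Fix $\rho$, and choose $c_i'=\pm c_i$ with the sign of $\E[W_i]-W_i^{k,m}$. Let $f$ be as in Theorem~\ref{analytic}, and let $\mathcal E$ be the sum to be bounded. Put
\[
\zeta=\eta\,\frac{1+z}{1-z},\qquad\Theta(z)=\frac{z^k(1-z)^m}{q(z)^{m/2}}=z^k(1+\zeta+\zeta^2)^{-m/2},\qquad s=\frac\eta{k+m}\le\frac\eta4 .
\]
Let $\Gamma$ be the boundary of the union of the two discs $\{|z|<1-s\}$ and $\{|1-z|<\eta|1+z|\}$. The discs overlap and together cover $[0,1]$, and the closure of the second lies in $\Omega_1$. Hermite's formula, applied to $fq^{m/2}$, gives
\begin{equation}\label{hermite}
(1-\rho)\mathcal E=\frac{\Theta(\rho)}{2\pi\mathrm i}\oint_\Gamma\frac{f(z)}{\Theta(z)(z-\rho)}\,dz .
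\end{equation}

On $\Gamma$ we have $|z|\ge1-s$, $|\zeta|\le1$, $|1-z|\ge\eta$ and $\omega(z)\le1/s$. It follows that $\Gamma$ has distance at least $\eta/3$ from $[0,1]$, and that on $\Gamma$
\[
\Real\zeta=\eta\,\frac{1-|z|^2}{|1-z|^2}\le\frac2{k+m}.
\]
On the half-disc $\{|\zeta|\le1,\ \Real\zeta\le0\}$ we have $|1+\zeta+\zeta^2|\le1$ by the maximum principle. Indeed, the modulus is $(1-y^2+y^4)^{1/2}$ at $\zeta=\mathrm iy$, and $|1+2\cos t|$ at $\zeta=e^{\mathrm it}$. The polynomial has Lipschitz constant $3$ on the unit disc, so on $\Gamma$
\[
\frac1{|\Theta(z)|}\le(1-s)^{-k}\Big(1+\frac6{k+m}\Big)^{m/2}\lesssim1 .
\]
Theorem~\ref{analytic} and \eqref{hermite} now yield $(1-\rho)\mathcal E\lesssim K^6(k+m)S\,\Theta(\rho)$.

At the real point $\rho$ we have $\zeta\ge\eta$, $\rho\le e^{-2\eta/\zeta}$ and $q(\rho)\ge\eta^2$. Hence
\[
\Theta(\rho)\le\frac{\rho(1-\rho)^2}{\eta^2}\,\rho^{k-1}(1+\zeta)^{1-m/2}.
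\]
If $\zeta\ge1$, then $\rho^{k-1}(1+\zeta)^{1-m/2}\le2^{1-m/2}$, and $m\ge\tau$. If $\zeta<1$, then $2^\zeta\le1+\zeta\le2$, and
\[
\rho^{k-1}(1+\zeta)^{1-m/2}\lesssim\exp\Big(-\frac{2k\eta}\zeta-\frac{m\zeta\log2}2\Big)\le\exp\big(-2\sqrt{km\eta\log2}\big).
\]
In both cases this factor is $\lesssim e^{-0.03\tau}$. Since $k+m\le2K\tau$, we obtain
\[
\mathcal E\lesssim K^9\tau e^{-0.03\tau}\rho(1-\rho)S .
\]
Lemma~\ref{representation} gives the first claim. The second follows from $J+\beta\le KT$. For the third take $c=e_i$ and note that $\beta=0$.
\end{proof}

\begin{remark}[The linear interpolation]
Use \eqref{hermite} with $\Theta(z)=z(1-z)$ and $s=\eta/4$. This shows that, at depth at most $K$,
\[
\sum_i\hg_ic_i|\E[W_i]-W_i^{approx}|\lesssim K^7\rho S .
\]
So the absolute error of \eqref{linear} stays bounded as $\rho\uparrow1$, with a bound that does not involve $N$.
\end{remark}

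\section{Lower bound}\label{lowersection}

We now show that the exponent in Theorem~\ref{upper} has the best possible order.

\begin{theorem}\label{lower}
There is an absolute constant $\kappa_2>0$ with the following property. Let $K\ge8$, $k,m\ge1$, $1/K\le k/m\le K$ and $\tau=\sqrt{km/K}$. There are two networks of depth at most $K$, with $c=\one$ and with zero service times at some queues, whose functions $T^+$ and $T^-$ have the same first $k$ LT and the same first $m$ HT coefficients, while at some load
\[
|T^+-T^-|\ge\kappa_2e^{-33\tau}(T^++T^-).
\]
Hence every estimate of $T$ that is based on these coefficients, $K$ and $\rho$ has relative error at least $\kappa_2e^{-33\tau}$ in one of the two networks.
\end{theorem}

The networks come from the following family. Let $1=\alpha_0\ge\alpha_1\ge\dots\ge\alpha_n>0$. The server visits queues $Q_n,\dots,Q_1,Q_0,Q_*$ in this order. The only switch-over follows $Q_*$ and has fixed length $r$. External customers arrive at $Q_*$ and at $Q_0$, each at rate $\rho$. At $Q_*$ service takes one time unit, after which the customer leaves. At the other queues service takes no time, and for $j<n$ a customer moves from $Q_j$ to $Q_{j+1}$ with probability $\alpha_{j+1}/\alpha_j$. Put $\alpha(\rho)=\sum_{j\ge1}\alpha_j\rho^j$.

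\begin{lemma}\label{line}
For this network and $c=\one$,
\[
(1-\rho)T=1-\rho+\Big(1+\frac\rho2\Big)\Big(r+\frac\rho{1+\rho}\Big)+r\alpha(1)+\frac{\rho\,\alpha(\rho)}{1+\rho}.
\]
\end{lemma}

\begin{proof}
Let $C_t$ be the length of cycle $t$, started at $Q_n$. Given the earlier cycle lengths, $C_{t+1}-r$ is Poisson with mean $\rho C_t$. So $\operatorname{Cov}(C_t,C_{t+j})=\E[C]\rho^{j+1}/(1-\rho^2)$ for $j\ge0$. A customer who enters $Q_0$ during cycle $t$ has no effect on the cycle lengths. If he reaches $Q_j$, $j\ge1$, he waits there for a time $C_{t+j}$. Thus
\[
\E[W_j]=\frac{\E[C_tC_{t+j}]}{\E[C]}\quad(j\ge1),\qquad\E[W_0]=\frac{\E[C_t^2]}{2\E[C]},\qquad\E[W_*]=(1+\rho)\E[W_0].
\]
Now add, using $\hg_j=\alpha_j$ and $\hg_*=1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{lower}]
Put $\epsilon=2/K$, $a=1-\epsilon$, $x=\min\{1/2,\,4\sqrt{m/(kK)}\}$ and $p=1-x$. The assumptions give $x\ge2\epsilon$, $kx\le4\tau$ and $m\epsilon/x\le4\tau$. Consider
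\[
g(z)=z^k\Big(\frac{a-z}{1-az}\Big)^{m+1}\frac{x(1-az)^2}{(1-pz)^3}=\sum_jg_jz^j .
\]
We have $p\ge e^{-2x}$ and $(a-p)/(1-ap)\ge(x-\epsilon)/(x+\epsilon)\ge e^{-3\epsilon/x}$. At $z=p$ the last factor is at least $1/8$. So $g(p)\ge e^{-32\tau}/8$.

On $|z|=1$ we have $|1-pz|\ge x$ and $|1-az|\le2|1-pz|$. The fraction $(a-z)/(1-az)$ has modulus one there, and its derivative has modulus at most $2\epsilon/|1-az|^2$. Therefore
\[
|g(z)|\le\frac{4x}{|1-pz|},\qquad x|g'(z)|\le\Big(4kx+\frac{4m\epsilon}x+16\Big)\frac x{|1-pz|}.
\]
The mean of $x^2/|1-pz|^2$ over the circle is at most $x$. By the Cauchy--Schwarz inequality and Parseval's identity,
\[
\Big(\sum_j|g_j|\Big)^2\le\sum_j\frac1{1+x^2j^2}\,\sum_j(1+x^2j^2)g_j^2\lesssim(1+\tau)^2 .
\]
The function $g(z)/(z^k(a-z)^{m+1})$ is analytic beyond the closed unit disc. Replacing it by a long Taylor polynomial changes $g(p)$ and $\sum_j|g_j|$ arbitrarily little. After this replacement, put $w(z)=g(az)/\sum_j|g_j|$. This is a real polynomial, of degree $n$ say. It vanishes to order at least $k$ at $0$ and at least $m+1$ at $1$, and
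\[
\sum_j|w_j|a^{-j}=1,\qquad e^{-33\tau}\lesssim w(\rho_*),\qquad\text{where }\rho_*=p/a\in[1/2,1).
\]

Take $r=1/K$ and, for $1\le j\le n$,
\[
\alpha_j^\pm=\frac12\Big(a^j+\sum_{l\ge j}\max(\pm w_l,0)\Big).
\]
Both sequences decrease, and $a^j/2\le\alpha_j^\pm\le a^j$. The mean number of remaining visits from $Q_j$ is $\sum_{l\ge j}\alpha_l^\pm/\alpha_j^\pm\le2/\epsilon=K$, and $\tb=b$. So both networks have depth at most $K$. Furthermore
\[
\alpha^+(\rho)-\alpha^-(\rho)=\frac12\sum_lw_l(\rho+\dots+\rho^l)=-\frac{\rho\,w(\rho)}{2(1-\rho)} .
\]
This vanishes to order at least $k$ at $0$ and at least $m$ at $1$. By Lemma~\ref{line} the prescribed coefficients of $T^+$ and $T^-$ agree. The same lemma gives $(1-\rho)^2T^\pm\le5$, and $(1-\rho)^2|T^+-T^-|\ge w(\rho)/12$ at $\rho=\rho_*$. This proves the inequality. Finally, any number has relative error at least $|T^+-T^-|/(T^++T^-)$ for one of $T^+$ and $T^-$.
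\end{proof}

\begin{remark}[Polynomial interpolation]\label{examples}
Lemma~\ref{line} also shows how the usual formulas can fail. First take $\alpha_1=\dots=\alpha_n=1$ and $r=1/n$, so that $K=n+1$. At $\rho=1/2$ we have $J\le6$, whereas \eqref{linear} gives a value of at least $n/2$.

Next replace $Q_0,\dots,Q_n$ by one queue with feedback probability $9/10$. The proof of the lemma applies with $\alpha_j=(9/10)^j$ for all $j$, and $(1-\rho)T$ has simple poles at $z_0=-1$ and $z_0=10/9$. Under polynomial interpolation with $k=m$, a pole $z_0$ contributes a nonzero constant times $(4z_0(1-z_0))^{-k}$ to the error at $\rho=1/2$. The error in this two-queue network therefore grows like $(81/40)^k$.
\end{remark}

\section{Systems without routing}\label{polling}

In this section $P=0$, so the network is the classical asymmetric gated polling system. Put
\[
\Pi(z)=\prod_{l=1}^N\big(1+\rho_l(1-z)\big),\qquad s_j=\lambda_jb_j^{(2)}+(1-\rho)\frac{\Var R_j}r .
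\]

\begin{theorem}\label{integral}
If $P=0$ and $0<\rho<1$, then for $i=1,\dots,N$, with $z=e^{\mathrm it}$,
\[
\E[W_i]=\frac{1+\rho_i}2\Bigg(\frac r{1-\rho}+\frac1{2\pi}\int_0^{2\pi}\Big|\frac{1-z}{1-z\Pi(z)}\Big|^2\sum_{j=i}^{i+N-1}s_j\prod_{l=j+1}^{i+N-1}|1+\rho_l(1-z)|^2\,dt\Bigg).
\]
\end{theorem}

\begin{proof}
We may take $i=1$. Let $V_n$ be the length of visit $n$ plus the switch-over after it, and let $C=V_1+\dots+V_N$. The standard formula for gated service is $\E[W_1]=(1+\rho_1)\E[C^2]/(2\E[C])$ \cite{takagi}. Given the earlier $V_l$, the number of services in visit $n$ is Poisson with mean $\lambda_n(V_{n-N}+\dots+V_{n-1})$. So
\[
V_n=\rho_n(V_{n-N}+\dots+V_{n-1})+r_n+\xi_n,
\]
where the $\xi_n$ are martingale differences with variance $s_n\E[C]$. Repeated substitution gives $C-\E[C]=\sum_{n\le N}h_n\xi_n$. Here $h_n=0$ for $n>N$, and
\[
h_n=1_{\{n\ge1\}}+\sum_{l=n+1}^{n+N}\rho_lh_l\qquad(n\le N).
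\]
As $\rho<1$, the $h_n$ decay geometrically for $n\to-\infty$, which justifies the expansion in $L^2$.

For $1\le j\le N$ let $H_j(z)=\sum_{t\ge0}h_{j-tN}z^t$. Write $\|H_j\|_2^2$ for the mean of $|H_j|^2$ over the unit circle. By Parseval's identity, $\Var C=\E[C]\sum_js_j\|H_j\|_2^2$. The recursion becomes
\[
H_j=1+\sum_{l=j+1}^N\rho_lH_l+z\sum_{l=1}^j\rho_lH_l,
\]
and we define $H_0$ by the same formula. Subtracting, we find
\[
H_{j-1}=\big(1+\rho_j(1-z)\big)H_j,\qquad H_N-zH_0=1-z .
\]
Hence $H_N=(1-z)/(1-z\Pi(z))$, and the theorem follows.
\end{proof}

\begin{theorem}\label{sharp}
If $P=0$, then for every $N$, every queue and every $\rho\in(0,1)$,
\[
\frac12\le\frac{\E[W_i]}{W_i^{approx}}\le6\sqrt3-8=2.392\ldots
\]
Neither constant can be improved, even for $N=2$.
\end{theorem}

\begin{proof}
Take $i=1$. Put $\hat\rho_l=\rho_l/\rho$, $\chi=\sum_l\hat\rho_l^2$, $F_j=(1-\rho)\|H_j\|_2^2$ and $U=\sum_{l=1}^N\rho_lH_l$. Then $H_0=1+U$ and $H_N=1+zU$. On the unit circle,
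\begin{equation}\label{telescope}
|H_{j-1}|^2-|H_j|^2=\rho_j(1+\rho_j)|1-z|^2|H_j|^2 .
\end{equation}
So $F_N\le\dots\le F_0$. Comparing the coefficients of $H_0$ and $H_N$ gives
\[
F_0-F_N=2(1-\rho)U(0)=2(1-\rho)(\Pi(0)-1).
\]
Summing \eqref{telescope} gives $\sum_j\rho_j(1+\rho_j)|H_j|^2=2\Real[(1-z)U]/|1-z|^2$. For each $n\ge0$ the function $2\Real[(1-z)z^n]/|1-z|^2$ is a Dirichlet kernel, with mean one. As $U(1)=\rho/(1-\rho)$, we obtain $\sum_j\rho_j(1+\rho_j)F_j=\rho$. Thus $1/(1+\rho\chi)$ is a weighted average of $F_1,\dots,F_N$.

The coefficient of $\rho^n$ in $\Pi(0)$ is $1/n!$ times the probability that $n$ independent draws from $(\hat\rho_l)$ are distinct. For $n\ge2$ that probability is at most $1-\chi$. Since $e-2<3/4$, it follows that
\begin{equation}\label{Fbound}
\Big|F_j-\frac1{1+\rho\chi}\Big|\le F_0-F_N\le2(1-\rho)\Big(\rho+\tfrac34(1-\chi)\rho^2\Big).
\end{equation}
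In particular we recover the known limits \cite{source}
\[
w_1^{LT}=\frac{r^{(2)}}{2r},\qquad w_1^{HT}=\frac{1+\hat\rho_1}2\Big(r+\frac{\sum_j\hl_jb_j^{(2)}}{1+\chi}\Big).
\]
Both $\E[W_1]$ and $W_1^{approx}$ are nonnegative linear combinations of $r$, the $\Var R_j/r$ and the $b_j^{(2)}$. The ratios of corresponding coefficients are, respectively,
\[
1,\qquad X_j=(1+\rho_1)F_j,\qquad X_j'=\frac{(1+\rho_1)(1+\chi)}{1+\hat\rho_1}F_j .
\]
It suffices to bound these.

\emph{Lower bound.} From $\Pi(\rho)\ge1+\rho(1-\rho)$ and $H_N(\rho)>0$ we get $H_N(\rho)\ge1/(1-\rho^2)$. By the Cauchy--Schwarz inequality, $H_N(\rho)^2\le\|H_N\|_2^2/(1-\rho^2)$. So $F_j\ge F_N\ge1/(1+\rho)$. Since $(1+\rho_1)/(1+\rho)\ge(1+\hat\rho_1)/2$, both $X_j$ and $X_j'$ are at least $1/2$.

\emph{Upper bound.} By \eqref{Fbound} and $\chi\ge\hat\rho_1^2$,
\[
X_j\le\frac{1+\hat\rho_1}{1+\hat\rho_1^2}+2\rho(1-\rho^2)+\tfrac32\rho^2(1-\rho^2)\le1.21+0.77+0.375<6\sqrt3-8 .
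\]
Also by \eqref{Fbound},
\[
X_j'\le\frac{1+\chi}{1+\rho\chi}+2(1+\chi)\rho(1-\rho)+\tfrac32(1-\chi^2)\rho^2(1-\rho).
\]
For $\rho\ge2/3$ the right side is at most $6/5+8/9+2/9<6\sqrt3-8$. For $\rho\le2/3$ its derivative in $\chi$ is $(1-\rho)[(1+\rho\chi)^{-2}+2\rho-3\chi\rho^2]\ge0$. It is then at most its value at $\chi=1$, which is $2/(1+\rho)+4\rho(1-\rho)$. This concave function attains its maximum $6\sqrt3-8$ at $\rho=(\sqrt3-1)/2$.

\emph{Sharpness.} Take $N=2$ and let $\hat\rho_1\downarrow0$ at fixed $\rho$. Then $\chi\to1$, $H_2\to1/(1-\rho z)$ and $H_1\to1+\rho/(1-\rho z)$, uniformly on the circle. Hence
\[
X_1'\to\frac2{1+\rho}+4\rho(1-\rho),\qquad X_2\to\frac1{1+\rho}.
\]
With all means fixed, $\E[W_1]/W_1^{approx}$ tends to $X_1'$ as $b_1^{(2)}\to\infty$, and to $X_2$ as $\Var R_2\to\infty$. Take $\rho=(\sqrt3-1)/2$ in the first case and $\rho$ close to $1$ in the second.
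\end{proof}

\end{document}
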